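# ALMOST SURE CONVERGENCE OF APPROXIMATE NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider iid. observations in $R^d\times R^1$ with bounded response. Estimate $m(x)=E(Y|X=x)$ by averaging the responses of $k$ points whose Euclidean distance from $x$ is at most $1+\varepsilon_n$ times that of the $k$-th nearest neighbor, where $k/n\to0$ and $\log n/k\to0$. This paper asks how small $\varepsilon_n$ must be for every such estimate to converge almost surely, given that the law of $X$ has lower local dimension at least $s$. If $s>\lfloor (d-1)/2\rfloor$, a power of $k/n$ suffices, and the critical power is found. If $s\leqslant\lfloor (d-1)/2\rfloor$, no positive sequence suffices. The proof rests on a theorem about the mass of thin Euclidean annuli, whose exponent is sharp for the same class of laws.

## § 1. The main results

Take independent copies $(X_i,Y_i)$ of a random vector $(X,Y)$ in $R^d\times R^1$, with $Y$ bounded. Write $\mu$ for the law of $X$, $m(x)=E(Y|X=x)$, and $B(x,r)$ for the closed Euclidean ball. Fix integers $k=k_n$ and numbers $\varepsilon_n$ with

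$$1\leqslant k\leqslant n,\quad t_n=k/n\to0,\quad \log n/k\to0,\quad 0<\varepsilon_n\leqslant1. \tag{1}$$

Let $D_n(x)$ be the distance from $x$ to its $k$-th nearest neighbor among $X_1,\cdots,X_n$. Call $X_i$ *admissible* if $|X_i-x|\leqslant(1+\varepsilon_n)D_n(x)$, and let $N_n(x)$ count the admissible points. A *search rule* is a measurable choice $I_n(x)$ of $k$ admissible indices. It is *blind* if it depends only on $x,X_1,\cdots,X_n$. The estimate is

$$m_n(x)=\frac1k\sum_{i\in I_n(x)}Y_i. \tag{2}$$

Our aim is to find the accuracy $\varepsilon_n$ that guarantees a. s. convergence of (2). Denote by $\underline{\dim}(x)$ and $\overline{\dim}(x)$ the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$. For $0\leqslant s\leqslant d$, let $\mathcal F_s$ be the class of laws with $Y$ bounded and $\underline{\dim}(X)\geqslant s$, a. s. The class $\mathcal F_0$ puts no restriction on $\mu$.

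For $0\leqslant h_1\leqslant\cdots\leqslant h_d\leqslant h_{d+1}=1$ and $j=0,\cdots,d$, put

$$\varphi_h(j)=\sum_{i=d-j+1}^d(1-h_i),\qquad \psi_h(j)=\sum_{i=1}^jh_i+\big(h_{j+1}-\min(2h_1,h_d)\big)^+. \tag{3}$$

Extend both functions linearly between integers, and define

$$\kappa(s)=\min_h\max\{\varphi_h(s),\psi_h(s)\},\qquad s_*=\lfloor (d-1)/2\rfloor. \tag{4}$$

We shall see that $\kappa(s)>0$ exactly when $s>s_*$, and that

$$\kappa(s)=\begin{cases}\frac12(s-s_*)^++\frac12\big(s-\lceil (d-1)/2\rceil\big)^+,& s\leqslant d-2,\\[2pt] s-d+1+(d-1)^2/(s+d),& s\geqslant d-1,\\[2pt] s/3,& d=2,\ s\leqslant1.\end{cases} \tag{5}$$

**Theorem 1.** *Assume (1), and let $0\leqslant s\leqslant d$.*

(i) *Suppose that $s>s_*$ and*

$$\varepsilon_n=O(t_n^\gamma)\quad\text{for some }\ \gamma>\frac{1-s/d}{\kappa(s)}.$$

*Then for every law in $\mathcal F_s$ and every search rule,*

$$N_n(X)/k\to1\quad\text{and}\quad m_n(X)\to m(X),\ \text{a. s.}$$

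(ii) *Suppose that $\varepsilon_n^{\kappa(s)}t_n^{s/d-1}$ is unbounded, which is automatic when $s\leqslant s_*$. Then there are a law in $\mathcal F_s$, with $Y=m(X)\in\{0,1\}$, and a blind rule such that*

$$P\big(\limsup_n|m_n(X)-m(X)|\geqslant1/3\big)\geqslant1/2.$$

Convergence in mean has a different threshold.

**Theorem 2.** *Assume (1), and let $0\leqslant s<d$. Then $E|m_n(X)-m(X)|\to0$ for all laws in $\mathcal F_s$ and all blind rules if and only if $s>0$ and $\varepsilon_n=O(t_n^\gamma)$ for some $\gamma>0$.*

In particular, no positive accuracy guarantees universal consistency, even on the line. Theorem 1 depends on the following result about measures.

**Theorem 3.** *For a probability measure $\mu$ on $R^d$, write $f(r)=\mu(B(x,r))$.*

(i) *Let $s_*<s\leqslant S\leqslant d$, $\gamma>(1-s/S)/\kappa(s)$ and $\delta>1+(S-s)/\kappa(s)$. For $\mu$-almost every $x$ with $s\leqslant\underline{\dim}(x)\leqslant\overline{\dim}(x)\leqslant S$,*

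$$\lim_{r\to0}f(r+rf(r)^\gamma)/f(r)=1, \tag{6}$$

$$\lim_{r\to0}f(r+r^\delta)/f(r)=1. \tag{7}$$

(ii) *Let $0\leqslant s<d$, $\delta>1$ and $(\delta-1)\kappa(s)<d-s$. There is a $\mu$ with $\mu(B(x,r))\leqslant Cr^s$ for all $x,r$, for which (7) fails $\mu$-almost everywhere.*

For exact neighbors, consistency in mean is due to Stone [2], and a. s. convergence to Devroye [3] and Chen [1]. Chen's theorem allows nonnegative weights $W_{ni}(x;X_1,\cdots,X_n)$ with sum one. For bounded $Y$ and $k$ as in (1), it gives $\sum W_{ni}(X)Y_i\to m(X)$, a. s., provided that almost surely:

- (a) $\sum W_{ni}^2(X)=o(1/\log n)$;
- (b) the weight outside the $k$ nearest points, with ties broken by indices, tends to zero;
- (c) the largest total of at most $\eta k$ weights tends to zero with $\eta$, uniformly in $n$.

It therefore covers every blind search that errs by a bounded factor in *rank*. Fast algorithms such as [4] guarantee a small error in *distance*. Theorem 1 says when the second guarantee implies the first.

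The last case of Chen's proof deals with spheres of positive mass. Hochman [5, Th. 3] showed that at almost every center such spheres have negligible relative mass as $r\to0$. Annuli of positive width arise in the study of return times [6]. Buczolich and Seuret [7] found the sharp condition for (7) in the maximum norm, where the critical dimension is $d-1$. Their Euclidean result, the best known to us under dimension assumptions alone, concerns the plane, with $\delta=30$ and lower dimension at least $0.89$. Theorem 3 treats every $d$. In the plane it covers all $s>0$, and at $s=0.89$ it allows $\delta=4.75$.

**Remark 1.** Under the conditions of Theorem 1(i), eventually $N_n(X)\leqslant2k$. Chen's theorem with $2k$ in place of $k$ then shows that (b) may be relaxed to: the weight of the inadmissible points tends to zero. Also, if the local dimension exists and exceeds $s_*$ almost everywhere, then every $\gamma>0$ works in Theorem 1(i). To see this, use (6) with rational $s,S$ close together.

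**Remark 2.** Call $X_i$ *compulsory* if $|X_i-x|<D_n(x)/(1+\varepsilon_n)$. The rules in our counterexamples return all compulsory points. So for every $j\leqslant k$, their $j$-th distance is within a factor $(1+\varepsilon_n)^2$ of the true one. Replacing $\varepsilon_n$ by $\varepsilon_n/3$ shows that the negative results persist under this stricter, rank by rank, guarantee.

**Remark 3.** The negative results concern the guarantee of accuracy, and not any particular algorithm. We do not decide the case of equality in the exponent of Theorem 1. Sharpness in Theorem 3 is proved only for $S=d$.

## § 2. First part of the proof

This section shows that $\kappa$ measures how large two sets can be when each point of the first is almost equidistant from all points of the second. Positive constants $c,C$ may change from line to line.

**Lemma 1.** *The function $\kappa$ is continuous, is positive exactly for $s>s_*$, and satisfies (5).*

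*Proof.* Continuity follows from compactness of the set of $h$. The functions $\varphi_h,\psi_h$ are nondecreasing and vanish at $0$. Let $s>0$ and $j=\lceil s\rceil$. Both vanish at $s$ if and only if $h_{d-j+1}=1$ and $h_{j+1}=0$. This is possible exactly when $j\leqslant s_*$.

For an integer $1\leqslant j\leqslant d-2$ we have $\psi_h(j)\geqslant\sum_{i=3}^{j+1}h_i$. Each index $i$ with $d-j+1\leqslant i\leqslant j+1$ therefore contributes $1$ to $\varphi_h(j)+\psi_h(j)$, so that

$$\varphi_h(j)+\psi_h(j)\geqslant(2j-d+1)^+.$$

Equality holds, with $\varphi_h=\psi_h$, if $h_i=0,\frac12,1$ according as $i$ is less than, equal to, or greater than $d/2+1$. Linear interpolation gives the first line of (5).

For $d=1$ we have $\psi_h(s)=s\geqslant\varphi_h(s)$. For $d\geqslant2$ and $u=s-d+1\geqslant0$,

$$\psi_h(s)=\sum_{i=1}^dh_i-\min(2h_1,h_d)+u,\qquad \varphi_h(s)=s-\sum_{i=1}^dh_i+(1-u)h_1.$$

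Hence $\psi_h(s)\geqslant u+(d-1)h_1$ and $\varphi_h(s)+\psi_h(s)\geqslant s+u-(1+u)h_1$. Put $b=(d-1)/(s+d)$. Use the first inequality if $h_1\geqslant b$ and the second otherwise. This gives $\kappa(s)\geqslant u+(d-1)b$, and equality is attained at $(h_1,\cdots,h_d)=(b,\cdots,b,2b)$.

Finally, $\kappa(s)=s\kappa(1)$ for $s\leqslant1$, which gives the third line. ∎

Write $H^s(V)$ for the infimum of $\sum(\operatorname{diam}V_i)^s$ over countable covers of $V$. For a measure $\alpha$, put

$$\|\alpha\|_s=\sup_{z,\,r>0}\alpha(B(z,r))/r^s.$$

For a symmetric convex body $P$, let $v_j(P)$ be the largest volume of a projection of $P$ onto $j$ coordinates, with $v_0=1$. Set $v_s=v_j^{\,j+1-s}v_{j+1}^{\,s-j}$ for $j\leqslant s\leqslant j+1$.

**Lemma 2.** *We have $H^s(P)\leqslant Cv_s(P)$, and the uniform distribution $\alpha$ on $P$ satisfies $\|\alpha\|_s\leqslant C/v_s(P)$.*

*Proof.* By John's theorem [8], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset P\subset\sqrt d\,\mathcal E$. Let $a_1\geqslant\cdots\geqslant a_d$ be its semi-axes. By the Cauchy–Binet formula, $v_j(P)$ is comparable to $a_1\cdots a_j$. So $v_s(P)$ is comparable to $a_1\cdots a_ja_{j+1}^{s-j}$. Covering $P$ by $Ca_1\cdots a_j/a_{j+1}^j$ balls of radius $a_{j+1}$ proves the first assertion. The second follows from $\alpha(B(z,r))\leqslant C\prod_i\min(1,r/a_i)$. ∎

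**Lemma 3.** *Let $0<s\leqslant d$, $0<\varepsilon\leqslant1$, and let $U,V\subset R^d$ be nonempty. Suppose that each $x\in U$ has a radius $\rho_x\in[1,2]$ with*

$$\big||x-y|^2-\rho_x^2\big|\leqslant A\varepsilon\quad\text{for all }y\in V. \tag{8}$$

*Then, with $C=C(d,A)$,*

$$\min\{H^s(U),H^s(V)\}\leqslant C\varepsilon^{\kappa(s)}\log^d(2/\varepsilon).$$

*Proof.* Both sets have diameter at most $C$, so we may assume that $\varepsilon$ is small. Four applications of (8) give $|\langle x-x',y-y'\rangle|\leqslant2A\varepsilon$ for $x,x'\in U$ and $y,y'\in V$. Consider

$$K=\{z:\ |z|\leqslant1,\ |\langle x-x',z\rangle|\leqslant\varepsilon\ \text{for all }x,x'\in U\}.$$

It contains $B(0,c\varepsilon)$, and $V-V\subset CK$. Take coordinate directions along the axes of its John ellipsoid, whose semi-axes $a_i$ lie in $[c\varepsilon,1]$. The $i$-th coordinate then varies by at most $\varepsilon/a_i$ on $U$, and by at most $Ca_i$ on $V$. Place the origin at a point of $U$.

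Divide $V$ into $C\log^d(2/\varepsilon)$ pieces. On each piece, every coordinate is of one of two kinds:

- $y_i$ has a fixed sign and $\nu_i\leqslant|y_i|<2\nu_i$, for some $\nu_i\in\{\varepsilon,2\varepsilon,4\varepsilon,\cdots\}$; here put $z_i=y_i^2/\nu_i$;
- $|y_i|<\varepsilon$; here put $\nu_i=\varepsilon$ and $z_i=y_i$.

Fix a nonempty piece $V'$ with the largest $H^s$. By (8), $c\leqslant\max\nu_i\leqslant C$. On $V'$ the map $y\mapsto z$ is bi-Lipschitz with absolute constants, and $\langle\nu,z\rangle=|y|^2+O(\varepsilon^2)$.

Put $b_i=\max(\varepsilon,\min(a_i,\nu_i))$, so that $b_i\leqslant\nu_i$ and $b_i\leqslant Ca_i$. Renumber the coordinates to make $b_1\geqslant\cdots\geqslant b_d$, put $b_{d+1}=\varepsilon$, and write $b_i=\varepsilon^{h_i}$. The set $U$ lies in a box with sides $C\varepsilon/b_i$. By Lemma 2,

$$H^s(U)\leqslant C\varepsilon^{\varphi_h(s)}. \tag{9}$$

The image of $V'$ lies in a translate of $CP$, where

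$$P=\{z:\ |z_i|\leqslant b_i\ \text{for all }i,\ |\langle\nu,z\rangle|\leqslant\varepsilon\}. \tag{10}$$

Let $w$ be the volume of the projection of $P$ onto a set $I$ of $j\geqslant1$ coordinates. We claim that

$$w\leqslant Cb_1\cdots b_j\min\{1,\ b_{j+1}/b_1^2,\ b_{j+1}/b_d\}=C\varepsilon^{\psi_h(j)}. \tag{11}$$

The first bound is clear, and it implies the third when $j<d$. When $j=d$, the third follows by integrating first in a coordinate with $\nu_i\geqslant c$.

For the second, let $l$ be the least element of $\{1,\cdots,d+1\}$ outside $I$. If $l=1$, then $w\leqslant Cb_2\cdots b_{j+1}$, which suffices because $b_1\leqslant1$. If $l>1$, then $|\sum_{i\in I}\nu_iz_i|\leqslant Cb_l$ on $P$. Given the other coordinates in $I$, this confines $z_1$ to an interval of length $Cb_l/\nu_1\leqslant Cb_l/b_1$. Therefore

$$w\leqslant Cb_1^{-2}b_l\prod_{i\in I}b_i\leqslant Cb_1^{-2}\,b_1\cdots b_{j+1},$$

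and (11) is proved.

Lemma 2 now gives $H^s(V')\leqslant C\varepsilon^{\psi_h(s)}$. Together with (9) and (4), this proves the lemma. ∎

The next lemma shows that the exponent is attained. It combines two classical configurations: a sphere with the subspace orthogonal to it, as in Lenz's example on repeated distances (see [9]), and the cap with its dual tube, known as Knapp's example. By a *step measure* we mean a finite mixture of uniform distributions on nonoverlapping closed cubes.

**Lemma 4.** *Let $0\leqslant s\leqslant d$ and $0<\varepsilon\leqslant1$. There are step measures $\alpha,\beta$ with $\|\alpha\|_s,\|\beta\|_s\leqslant C\varepsilon^{-\kappa(s)}$, such that each $x\in\operatorname{supp}\alpha$ has a radius $\rho_x\geqslant c$ with*

$$\operatorname{supp}\beta\subset B(x,(1+\varepsilon)\rho_x)\setminus B(x,\rho_x),\qquad B(x,2\rho_x)\subset(0,1)^d.$$

*Proof.* Let $h$ attain the minimum in (4), and let $\omega=c_0\varepsilon$ with $c_0=c_0(d)$ small. Put

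$$b_i=\omega^{h_i},\qquad T=\max(b_1^2,b_d),\qquad \nu_i=\min(1,T/b_i).$$

Then $\nu_i\geqslant b_i$, $\nu_d=1$ and $\nu_ib_i=\min(b_i,T)$. Define $P$ by (10), with $\omega$ in place of $\varepsilon$.

The projection of $P$ onto the first $j$ coordinates contains all points of $\prod_{i\leqslant j}[-b_i,b_i]$ with

$$\Big|\sum_{i\leqslant j}\nu_iz_i\Big|\leqslant\min(b_{j+1},T).$$

Indeed, for $j<d$ one can cancel the sum by the choice of $z_{j+1}$, and for $j=d$ this is the definition of $P$. Under the uniform distribution on the box, the sum has a symmetric log-concave, hence unimodal, density supported in $[-jT,jT]$. Thus

$$v_j(P)\geqslant cb_1\cdots b_j\min(1,b_{j+1}/T)=c\,\omega^{\psi_h(j)}.$$

Let $\beta$ be the image of the uniform distribution on $P$ under the bi-Lipschitz map $y_i=\sqrt{\nu_i(2\nu_i+z_i)}$. Let $\alpha$ be uniform on the box $|x_i|\leqslant\omega/(8db_i)$. Lemma 2 gives the required bounds on $\|\alpha\|_s$ and $\|\beta\|_s$.

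On the supports we have $|x|\leqslant1/8$ and $1\leqslant|y|\leqslant\sqrt{3d}$. Further, $y_i$ varies by at most $b_i$, and $|y|^2=2|\nu|^2+\langle\nu,z\rangle$ varies by at most $2\omega$. So for fixed $x$, the distance $|x-y|$ varies by at most $C\omega$.

Now spread each measure uniformly within the cubes of a grid of side $\omega$. This moves points by at most $\sqrt d\,\omega$. It increases $\|\cdot\|_s$ by at most a constant factor: for $r\geqslant\omega$ enlarge the ball, and for $r<\omega$ use the resulting bound on the density. If $c_0$ is small, suitable radii $\rho_x$ exist. A translation and a fixed contraction place everything in the unit cube. ∎

## § 3. Second part of the proof

We turn to the positive assertions. Two known facts will be used.

**Lemma 5.** (i) *Let $g$ be a bounded Borel function. For $\mu$-almost every $x$, the $\mu$-average of $|g-g(x)|$ over $B(x,r)$ tends to $0$ with $r$, and $\overline{\dim}(x)\leqslant d$.*

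(ii) *Assume (1). If $\mu(A_n)\leqslant at_n$ and $a'>a$, then almost surely $A_n$ contains at most $a'k$ of $X_1,\cdots,X_n$ for all large $n$. The same holds with the inequalities reversed, and along subsequences.*

Part (i) follows from Besicovitch's differentiation theorem [10, Ch. 2]. Part (ii) follows from the exponential inequality for binomial variables [1, Lemma 1] and the Borel–Cantelli lemma.

The next lemma passes from many incidences to a product set. Results of this type are known for semi-algebraic relations [11]. Here a direct argument suffices.

**Lemma 6.** *Let $\alpha,\beta$ be probability measures on $R^d$, and $F(x,y)=|x-y|^2-\rho(x)^2$ with $\rho$ Borel. Suppose that $\beta\{y:|F(x,y)|\leqslant w\}\geqslant q$ for $\alpha$-almost every $x$. Then there are Borel sets $U,V$ with*

$$\alpha(U)\beta(V)\geqslant q^{d+3}/(d+3),\qquad |F|\leqslant(d+2)w\ \text{ on }U\times V.$$

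*Proof.* Draw $x$ from $\alpha$ and $y_0,\cdots,y_{d+2}$ from $\beta$, independently. With probability at least $q^{d+3}$, we have $|F(x,y_i)|\leqslant w$ for all $i$.

Put $\hat y=(1,y,|y|^2)\in R^{d+2}$. The $d+3$ vectors $\hat y_i$ satisfy a nontrivial linear relation. Dividing by its largest coefficient expresses one of them as a combination of the others with coefficients in $[-1,1]$. Define

$$U=\{x:\ |F(x,y_i)|\leqslant w,\ 1\leqslant i\leqslant d+2\},\qquad V=\Big\{y:\ \hat y\in\sum_{i=1}^{d+2}[-1,1]\,\hat y_i\Big\}.$$

By symmetry, $E[\alpha(U)\beta(V)]=P(x\in U,\ y_0\in V)\geqslant q^{d+3}/(d+3)$. Fix $y_1,\cdots,y_{d+2}$ for which $\alpha(U)\beta(V)$ is at least this large. The bound on $F$ holds because $F(x,y)$ is linear in $\hat y$. ∎

**Proof of Theorem 3(i).** By continuity of $\kappa$, choose $0<s'<s$ and $S'>S$ with

$$\theta=\gamma\kappa(s')+s'/S'-1>0.$$

For $0<r_0<1$ put

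$$G=\{x:\ r^{S'}\leqslant\mu(B(x,r))\leqslant r^{s'}\ \text{for }0<r<r_0\},\qquad\lambda=\mu|_G. \tag{12}$$

As $r_0\downarrow0$ these sets cover all the points in question, so it is enough to treat one of them. Any Borel set $V$ has $\lambda(V)\leqslant C(\operatorname{diam}V)^{s'}$, and consequently

$$\lambda(V)\leqslant CH^{s'}(V). \tag{13}$$

Consider pairs $t,r\leqslant1$ of powers of $2$ with $r^{S'}\leqslant t\leqslant2(2r)^{s'}$. For each $t$ there are $O(\log(2/t))$ values of $r$. Put $\varepsilon=t^\gamma$ and $p=t^{\theta/(2d+9)}$. Let $Z=Z(t,r)$ be the set of $x\in G$ such that $\mu(B(x,r))\leqslant t$ and

$$\lambda\{y:\ \rho\leqslant|x-y|\leqslant\rho+3\varepsilon r\}\geqslant pt \tag{14}$$

for one of the finitely many numbers $\rho=r(1+i\varepsilon)\in[r,2r]$, $i$ an integer. Let $\rho(x)$ be the least such number.

Partition $R^d$ into congruent cubes $Q$ of diameter $r$, and let $Q^*$ be the closed $5r$-neighborhood of $Q$. We show that, for small $t$,

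$$\lambda(Z\cap Q)\leqslant p\lambda(Q^*)\quad\text{for every }Q. \tag{15}$$

Suppose that (15) fails. Then $Q$ meets $Z$, so $\mu(Q)\leqslant t$ and $\lambda(Q^*)\geqslant pt$. It follows that

$$\lambda(Z\cap Q)\geqslant p^2t,\qquad pt\leqslant\lambda(Q^*)\leqslant t/p.$$

Apply Lemma 6 to the normalized restrictions of $\lambda$ to $Z\cap Q$ and $Q^*$, with $q=p^2$ and $w=21\varepsilon r^2$. We obtain $U\subset Z\cap Q$ and $V\subset Q^*$, each of $\lambda$-measure at least $cp^{2d+8}t$. After scaling by $1/r$ they satisfy (8). Since $r\leqslant t^{1/S'}$, Lemma 3 and (13) give

$$cp^{2d+8}t\leqslant Cr^{s'}\varepsilon^{\kappa(s')}\log^d(2/\varepsilon)\leqslant Ct^{1+\theta}\log^d(2/t).$$

This is false for small $t$, which proves (15).

The sets $Q^*$ have bounded overlap. Hence $\mu(Z(t,r))\leqslant Cp$ for small $t$, and these bounds are summable over all pairs $(t,r)$. So almost every $x\in G$ lies in only finitely many of the sets $Z(t,r)$. By Lemma 5(i), almost every $x\in G$ is also a density point of $G$.

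Fix such an $x$. For small $u>0$, put $u^+=u+uf(u)^\gamma$, and choose powers of $2$ with $r\leqslant u<2r$ and $t/2<f(u)\leqslant t$. By (12), $(t,r)$ is one of our pairs. The annulus $B(x,u^+)\setminus B(x,u)$ lies in one of the annuli in (14). So for small $u$ its $\lambda$-measure is less than $pt=o(f(u))$. By the density property,

$$f(u^+)=(1+o(1))\,\lambda(B(x,u^+))\leqslant(1+o(1))f(u).$$

This is (6). For (7), take $\gamma$ between $(1-s/S)/\kappa(s)$ and $(\delta-1)/S$, and note that $f(r)^\gamma\geqslant r^{\delta-1}$ for small $r$. ∎

**Proof of Theorem 1(i).** After decreasing $\gamma$ slightly, we have $\varepsilon_n\leqslant t_n^\gamma$ for large $n$. By Lemma 5(i) and Theorem 3 with $S=d$, almost every $x$ satisfies (6), $f(0)=0$, and $f(r)>0$ for $r>0$. Fix such an $x$. Applying (6) at radii just below $r$ shows that $f(r)/f(r-)\to1$ as $r\to0$.

Given $\eta>0$, let $r_n$ be the least radius with $f(r_n)\geqslant(1+\eta)t_n$. Then $r_n\to0$ and $f(r_n)/t_n\to1+\eta$. Since $\varepsilon_n\leqslant f(r_n)^\gamma$, (6) also gives $f((1+\varepsilon_n)r_n)/t_n\to1+\eta$. By Lemma 5(ii), almost surely for large $n$,

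$$D_n(x)\leqslant r_n,\qquad k\leqslant N_n(x)\leqslant(1+2\eta)k.$$

Letting $\eta\to0$ and using Fubini's theorem, we get $N_n(X)/k\to1$, a. s.

The set $I_n(X)$ and the set of exact neighbors both consist of $k$ admissible indices. So if $|Y|\leqslant M$, the two averages differ by at most $2M(N_n(X)-k)/k$. The exact average tends to $m(X)$ almost surely by Chen's theorem, and the assertion follows. ∎

**Proof of sufficiency in Theorem 2.** We shall use the following inequality, which is checked by squaring:

$$|a-b|\leqslant|a|-|b|/2\quad\text{if }|b|\leqslant|a|\text{ and the angle between }a,b\text{ is at most }\pi/8. \tag{16}$$

Write $t=t_n$. Let $r_n(x)$ be the least radius with $\mu(B(x,r_n(x)))\geqslant2t$, and put $B_n(x)=B(x,(1+\varepsilon_n)r_n(x))$. Define $G$ by (12) with $s'=s/2$ and $S'=d+1$. Then $r_n\to0$ uniformly on $G$.

Fix $y$. For large $n$, the set $\{x\in G:y\in B_n(x)\}$ lies in $B(y,1)$. Its part in $B(y,t^{2/s})$ has measure at most $Ct$, by (13). Divide the rest into a bounded number of pieces, so that within a piece the directions from $y$ differ by at most $\pi/8$, and the distances from $y$ differ by a factor of at most $t^{-\gamma/2}$. If $x,x'$ lie in one piece and $|x'-y|\leqslant|x-y|$, then (16) gives, for large $n$,

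$$|x-x'|\leqslant(1-t^{\gamma/2}/2)(1+\varepsilon_n)r_n(x)<r_n(x).$$

The open ball of radius $r_n(x)$ about $x$ has measure at most $2t$. Letting $|x-y|$ reach or approach its supremum over the piece, we see that the piece has measure at most $2t$. Integration in $y$ now gives

$$\int_G\mu(B_n(x))\,\mu(dx)\leqslant Ct.$$

As $\mu(G)$ can be made close to $1$, the ratio $\mu(B_n(X))/t_n$ is bounded in probability.

With probability tending to one, all admissible points lie in $B_n(X)$. In that case the average of $|m(X_i)-m(X)|$ over $I_n(X)$ is at most $k^{-1}\sum_{X_i\in B_n(X)}|m(X_i)-m(X)|$. Given $X$, the last quantity has expectation

$$\frac{\mu(B_n(X))}{t_n}\cdot\frac1{\mu(B_n(X))}\int_{B_n(X)}|m-m(X)|\,d\mu,$$

which tends to $0$ in probability by Lemma 5(i). For a blind rule, the average of $Y_i-m(X_i)$ over $I_n(X)$ has second moment $O(1/k)$. Hence $m_n(X)\to m(X)$ in probability, and in mean because $Y$ is bounded. ∎

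## § 4. Third part of the proof

All the counterexamples use one operation. Let $\mu$ be a step measure, some of whose cubes are marked, and let $\sigma$ be a step measure supported in $(0,1)^d$. For small $\tau>0$, cut each marked cube into congruent cubes, called *cells*, of mass between $\tau/2$ and $\tau$. In each cell, replace $\mu$ by a scaled copy of $\sigma$ with the same mass. We call this *refinement by $(\sigma,\tau)$*.

**Lemma 7.** *Given $\mu$ and $\eta>0$, the refined measure $\mu'$ satisfies $\|\mu'\|_s\leqslant\|\mu\|_s+\eta$ whenever $\tau$ and $\tau^{1-s/d}\|\sigma\|_s$ are small enough.*

*Proof.* The cells have sides between $c\tau^{1/d}$ and $C\tau^{1/d}$, with constants depending on $\mu$. If $r\geqslant L\tau^{1/d}$, then

$$\mu'(B(z,r))\leqslant\mu(B(z,(1+C/L)r))\leqslant(\|\mu\|_s+\eta)r^s$$

for a sufficiently large fixed $L$. If $r<L\tau^{1/d}$, the ball meets a bounded number of cells. Each contributes at most $C\tau^{1-s/d}\|\sigma\|_sr^s$, while the unmarked cubes contribute at most $\|\mu\|_sr^s$. ∎

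We shall start from the uniform distribution on the unit cube and refine infinitely often, with $\eta=2^{-j}$ at the $j$-th step. Every cube will eventually be refined, and the sides will tend to zero. The measures then converge weakly to a probability measure $\mu$ with $\|\mu\|_s<\infty$, so that $\underline{\dim}\geqslant s$ on its support. Each copy of $\sigma$ lies in the interior of its cell. Hence $\mu$ gives every cube and cell the mass it had when it was formed.

**Proof of Theorem 1(ii).** Arrange the steps in blocks $l=1,2,\cdots$. At the start of block $l$, mark all cubes and put $M=2^{l+4}$. Make one step for each of the values

$$p=\frac1M,\ \frac1{M-1},\ \cdots,\ \frac19.$$

At each step choose a sample size $n$, larger than all earlier ones. Take $\alpha,\beta$ from Lemma 4 with $\varepsilon=\varepsilon_n$, and refine by

$$\sigma=p\alpha+(1-p)\beta,\qquad\tau=t_n/(2p).$$

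After the step, only the cubes of the new copies of $\beta$ are marked. Since

$$\tau^{1-s/d}\|\sigma\|_s\leqslant C_p\,t_n^{1-s/d}\varepsilon_n^{-\kappa(s)},$$

the hypothesis provides arbitrarily large $n$ for which Lemma 7 applies.

Let $E_l$ be the union of the cubes still marked at the end of block $l$. Consider a cell at the step $p=1/i$ of this block. The fraction of its mass that ends in $E_l$ is

$$\frac{i-1}i\cdot\frac{i-2}{i-1}\cdots\frac89=8p.$$

So in this cell the copy of $\alpha$ has mass at most $t_n/2$, while the copy of $\beta$ contains a part of $E_l$ of mass at least $2t_n$. Also $\mu(E_l)=8/M=2^{-l-1}$. Put $E_*=\bigcup_lE_l$ and $Y=1_{E_*}(X)$. Then $\mu(E_*)\leqslant1/2$.

A point $x\in\operatorname{supp}\mu\setminus E_l$ lies in a copy of $\alpha$ at some step of block $l$. For the sample size $n$ of that step, Lemma 4 gives a radius $\rho$ with

$$\mu(B(x,\rho))\leqslant t_n/2,\qquad\mu\big(E_*\cap B(x,(1+\varepsilon_n)\rho)\big)\geqslant2t_n. \tag{17}$$

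Define a blind rule as follows. Take the compulsory points, and complete the selection with admissible points, preferring those in $E_*$ and otherwise following the order of indices.

Fix $x\in\operatorname{supp}\mu\setminus E_*$. Then (17) holds along an infinite sequence of $n$. By Lemma 5(ii), almost surely for all large $n$ in this sequence, the first set in (17) contains at most $2k/3$ sample points and the second at least $k$. Thus

$$\rho<D_n(x)\leqslant(1+\varepsilon_n)\rho.$$

So at most $2k/3$ points are compulsory, and at least $k$ points of $E_*$ are admissible. This gives $m_n(x)\geqslant1/3$, whereas $m(x)=0$. ∎

**Proof of Theorem 3(ii).** Choose $\gamma$ with $d\gamma>\delta-1$ and $\gamma\kappa(s)<1-s/d$. Carry out the preceding construction with $k=\lceil\sqrt n\rceil$ and $\varepsilon_n=t_n^\gamma$. The radii in (17) are comparable to $t_n^{1/d}$, with constants fixed before $n$ is chosen. We may therefore arrange that these radii tend to zero and satisfy $\varepsilon_n\rho\leqslant\rho^\delta$. Almost every $x$ lies in only finitely many $E_l$. At such a point of the support, (17) gives $\limsup_{r\to0}f(r+r^\delta)/f(r)\geqslant4$. ∎

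**Proof of necessity in Theorem 2.** Suppose that $s=0$, or that $\varepsilon_n=O(t_n^\gamma)$ holds for no $\gamma>0$. In either case, since $s<d$,

$$\liminf_n t_n^{1-s/d}\varepsilon_n^{-Ms}=0\quad\text{for every }M. \tag{18}$$

Now block $l$ consists of a single step, with all cubes marked and $M=2^{l+4}$. Use the center of the unit cube as origin, let $e_1$ be the first coordinate vector, and put $q=\varepsilon_n/100$. For $1\leqslant i\leqslant M-7$, let $Q_i$ be the cube with center $q^ie_1$ and diameter $q^i/100$. Let $\sigma$ give mass $8/M$ to the last cube and $1/M$ to each of the others, and take $\tau=Mt_n/2$.

We have $\|\sigma\|_s\leqslant C_M\varepsilon_n^{-Ms}$. By (18), Lemma 7 applies for a suitable increasing sequence $n=n_l$. Let $E_l$ be the union of the copies of the last cube, $E_*=\bigcup_l E_l$ and $Y=1_{E_*}(X)$. Again $\mu(E_*)\leqslant1/2$. Use the blind rule that takes the compulsory points and then the farthest admissible points, with ties broken by indices.

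Let $x$ lie in a cube $Q_i$ other than the last. The later cubes lie in $B(0,2q^{i+1})$. So the distances from $x$ to their points lie between $q^i/2$ and $2q^i$, and agree within a factor $1+\varepsilon_n$. By (16), all points of the last cube are farther from $x$ than those of the other later cubes. The earlier cubes, and the complement of the unit cube, are at distance more than $10q^i$.

In each cell, the copy of $Q_i$ has mass at most $t_n/2$, and the copy of the last cube has mass at least $2t_n$. Fix $x\in\operatorname{supp}\mu\setminus E_*$. By Lemma 5(ii), almost surely for large $l$, the cube of $x$ contains at most $2k/3$ sample points, and the last cube of its cell contains at least $k$.

The $k$-th neighbor then lies in a later cube. So the admissible points are exactly those of the cube of $x$ and the later cubes of its cell, and only the former can be compulsory. At least $k/3$ selected points therefore lie in $E_l$. By Fatou's lemma,

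$$\liminf_{l\to\infty}E|m_{n_l}(X)-m(X)|\geqslant1/6.$$

This completes the proofs of Theorems 1–3. ∎
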